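# A Growth Threshold for Robust Global Output Feedback Control of Parabolic ODE-PDE-ODE Systems with Nonlinear Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how nonlinear an actuator may be if it is observed only through a diffusion process. The plant consists of $n$ coupled linear parabolic PDEs between two ODEs. The actuating ODE is fully actuated and has a known nonlinearity $f(w)$. The sensing ODE is linear, controllable and free of invariant zeros, and its output is measured with bounded noise. For every such plant, the critical growth of $f$ is $|w|\log^2|w|$. If the Jacobian of $f$ grows at most like a sufficiently small multiple of $\log^2|w|$, then a compensator achieves global input-to-state stability w.r.t. the noise with any decay rate. If the outward component of $f$ exceeds a sufficiently large multiple of $|w|\log^2|w|$, then no causal controller prevents finite escape under arbitrarily small noise. The critical constant is found for equal diffusion coefficients $\lambda(z)$ and scalar actuators that are driven by their inputs only. If $f_i'(w_i)\sim\kappa\log^2|w_i|$ and $\ell=\int_0^1\lambda^{-1/2}\,\mathrm dz$, then robust global stabilization is possible for $\kappa\ell^2<1$ and impossible for $\kappa\ell^2>1$.

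**Index Terms**—Distributed-parameter systems, parabolic ODE-PDE-ODE systems, nonlinear actuators, output feedback, fundamental limitations.

## I. Introduction

### A. Motivation and Literature Review

Parabolic ODE-PDE-ODE systems describe diffusion processes together with their actuators and sensors. Linear output feedback designs for them are available. Wang and Krstic [2] treat a single heat equation. Deutscher and Gehring [1] treat $n$ coupled PDEs, with the input entering an ODE at one boundary and the measurement leaving an ODE at the other. For finite-dimensional compensators of linear parabolic plants see [3].

The extension to nonlinear boundary dynamics is posed as an open problem in [1]. Subsequent work has focused on a nonlinear ODE that is *actuated* through a diffusion process, using state feedback [4] or high-gain output feedback [5]. A nonlinear actuator in the anti-collocated setup of [1] raises a different difficulty. Its nonlinearity could be cancelled by the input, but its state is *observed* only through the diffusion process. Observers for such cascades are given in [6] for globally Lipschitz nonlinearities, which exclude finite escape.

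Some growth restriction has to be expected. Mazenc, Praly and Dayawansa [7] showed for ODEs that global output feedback stabilization fails if the state can escape while the output stays bounded. Freeman [8] showed that small sensor errors can destroy global stabilizability. Exact constants for the capability of feedback are rare, a well-known one being that of Xie and Guo [9] for uncertain discrete-time systems. The growth $|w|\log^2|w|$ also appears in the work of Fernández-Cara and Zuazua [10] on semilinear heat equations. That work concerns open-loop controllability with a known state, and its positive result requires the smaller power $\log^{3/2}$.

### B. Contributions

The following results are proved for the plants described in the abstract.

1. *Critical growth.* For $f(w)=\kappa w\log^p(\mathrm e+|w|)$ with $\kappa>0$, global stabilization under bounded measurement noise is possible if $p<2$ and impossible if $p>2$. This holds for distinct, spatially-varying diffusion coefficients and bidirectional coupling at both boundaries. For $1<p<2$, the compensator prevents a finite escape that it sees only through the PDEs.
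2. *Critical constant.* For independent actuators (see Section II) with $f_i'\sim\kappa\log^2|w_i|$, stabilization is possible if $\kappa\ell_+^2<1$ and impossible if $\kappa\ell_-^2>1$. The lengths $\ell_\pm$ are explicit and coincide for equal diffusion coefficients. The threshold then depends neither on the reaction term nor on the sensor.

The mechanism is as follows. Diffusion attenuates a signal that grows at the rate $N^2$ by about $\mathrm e^{-\ell N}$. At the amplitude $R$, the actuator separates trajectories at the rate $N^2=\kappa\log^2R$. A noise of fixed size therefore hides errors of size $R^{\ell\sqrt\kappa}$, and these are smaller than $R$ exactly if $\kappa\ell^2<1$.

Several known ideas enter the proofs. The PDE is inverted as in flatness-based and modulating function methods [11], [12]. The observer combines a moving horizon [13] with McShane's extension formula [14]. The negative results use Davies' exponential weights [15], the obstruction of [7], and nested uncertainty intervals as in data-rate theorems [16]. The main new steps are an incremental observability estimate with the exponent $\ell_+N$, up to an arbitrarily small loss, and a noise strategy that attains the exponent $\ell_-N$ against every controller.

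### C. Organization

Section II states the problem. Section III gives a control law that needs an estimate of the actuator nonlinearity, and Section IV constructs this estimate. Closed-loop stability is shown in Section V. Section VI contains the negative results and the threshold, which is illustrated in Section VII.

*Notations:* $|\cdot|$ is the Euclidean norm and $Df$ is the Jacobian of $f$. The letter $M$ denotes positive constants that may change from line to line. Square roots satisfy $\operatorname{Re}\sqrt s\ge0$.

## II. Problem Formulation

Consider the system

$$
\begin{aligned}
\partial_tx(z,t)&=\Lambda(z)\partial_z^2x(z,t)+A(z)x(z,t),\qquad z\in(0,1)\\
\partial_zx(0,t)&=Q_0x(0,t)+C_0v(t)\\
\partial_zx(1,t)&=Q_1x(1,t)+w(t)\\
\dot v(t)&=F_0v(t)+B_0x(0,t)\\
\dot w(t)&=f(w(t))+B_1x(1,t)+u(t)\\
y(t)&=Cv(t)+d(t).
\end{aligned}\tag{1}
$$

The distributed state $x(z,t)$, the actuator state $w(t)$ and the input $u(t)$ lie in $\mathbb R^n$. The sensor state is $v(t)\in\mathbb R^{n_0}$, and the noise $d$ is measurable and bounded. Furthermore, $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ with positive $\lambda_i\in C^1[0,1]$, the matrix $A$ is continuous, and all other matrices are constant. The function $f\in C^1(\mathbb R^n,\mathbb R^n)$ is known and satisfies $f(0)=0$.

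The actuators are called *independent* if $B_1=0$ and $f(w)=\operatorname{col}(f_1(w_1),\ldots,f_n(w_n))$. The *diffusion lengths* are

$$
\ell_-=\int_0^1\min_i\lambda_i^{-1/2}(z)\,\mathrm dz,\qquad \ell_+=\int_0^1\max_i\lambda_i^{-1/2}(z)\,\mathrm dz.\tag{2}
$$

The design uses two assumptions:

- **(A1)** $(F_0,B_0)$ is controllable.
- **(A2)** $\begin{bmatrix}sI-F_0&-B_0\\ C&0\end{bmatrix}$ has rank $n_0+n$ for all $s\in\mathbb C$.

*Remark 1:* Both assumptions hold for chains of first-order lags. In contrast to [1], the actuator has as many states as inputs and the sensor has no zeros. On the other hand, the sensor may have any relative degree, and the $\lambda_i$ may coincide or cross. ◁

Let $\xi=(v,x)$ and $X=(\xi,w)$. Equip $\mathcal H=\mathbb R^{n_0}\times L^2(0,1)^n$ with $\|\xi\|^2=|v|^2+\int_0^1x^\top\Lambda^{-1}x\,\mathrm dz$, put $\|X\|^2=\|\xi\|^2+|w|^2$, and let $\mathcal V=\mathbb R^{n_0}\times H^1(0,1)^n$. The first four equations in (1) mean $\dot\xi=\mathcal A\xi+\mathcal Bw$ in $\mathcal V'$, where

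$$
\begin{aligned}
\langle\mathcal A\xi+\mathcal Bw,(v_*,x_*)\rangle={}&v_*^\top(F_0v+B_0x(0))+\int_0^1\big(x_*^\top\Lambda^{-1}Ax-x_*'^\top x'\big)\mathrm dz\\
&+x_*^\top(1)(Q_1x(1)+w)-x_*^\top(0)(Q_0x(0)+C_0v).
\end{aligned}\tag{3}
$$

Write $\mathcal C\xi=Cv$. By the trace inequality $|x(z)|^2\le\eta\|x'\|_{L^2}^2+M_\eta\|x\|_{L^2}^2$, $\eta>0$, the form of $-\mathcal A$ is coercive up to a shift, and

$$
\tfrac{\mathrm d}{\mathrm dt}\|\xi\|^2\le-\|\partial_zx\|_{L^2}^2+M\|\xi\|^2+M|w|^2.\tag{4}
$$

The following standard facts are used (see [17], [18]). An operator defined by such a form generates an analytic semigroup $S$, whose growth bound equals its spectral bound, and

$$
\|S(r)\|_{\mathcal H\to\mathcal V}\le Mr^{-1/2},\qquad\|(S(\sigma)-I)S(r)\|\le M(\sigma/r)^{1/2}\tag{5}
$$

for $r,\sigma\in(0,1]$. This also applies to its adjoint and to the complete linear part of (1). For $u\in L^1_{\rm loc}$, the system (1) has a unique maximal solution. It depends locally Lipschitz continuously on the initial state and on $u\in L^1$, and it ceases to exist only if $\|X\|$ becomes unbounded.

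A *controller* is any causal law

$$
u(t)=\mathcal U\big(t,y|_{[0,t]},u|_{[0,t]}\big),\tag{6}
$$

with no regularity imposed on $\mathcal U$. A closed-loop solution on $[0,t_1)$ solves (1) with $u\in L^1_{\rm loc}[0,t_1)$ and satisfies (6) almost everywhere. The controller *tolerates the noise level* $\delta$ if the following holds for every initial state and every noise with $|d|\le\delta$: a closed-loop solution exists, and each one extends to $[0,\infty)$. This property does not even require bounded solutions.

The problem is to decide for which $f$ a globally stabilizing controller exists that tolerates a positive noise level.

## III. Controller Design

### A. Stabilization of the PDE-ODE Subsystem

Let (A1) and (A2) hold and fix a decay rate $\mu>0$. First, $w$ is regarded as the input of the $\xi$-system.

If $\mathcal A\xi=s\xi$ and $Cv=0$, then (A2) gives $v=0$ and $x(0)=0$. Hence $x'(0)=0$ and $\xi=0$. Moreover, $(s-\mathcal A)\xi-\mathcal Bw$ attains every value in the complexification of $\mathcal H$. To see this, choose $(v,x(0))$ by (A1), solve the resulting initial value problem (IVP) in $z$, and read off $w$ at $z=1$.

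Since $\mathcal A$ has a compact resolvent, its spectral projection $\Pi$ for $\operatorname{Re}s\ge-\mu-1$ has finite rank. By the two properties just shown, the projected system is observable and controllable. Eigenvalue assignment thus yields real gains $\mathcal K=\mathcal K\Pi$ and $\mathcal L=\Pi\mathcal L$ such that $\mathcal A+\mathcal B\mathcal K$ and $\mathcal A-\mathcal L\mathcal C$ have their spectra in $\operatorname{Re}s<-\mu-1$. The linear compensator

$$
\dot{\hat\xi}=\mathcal A\hat\xi+\mathcal Bw_r+\mathcal L(y-\mathcal C\hat\xi),\qquad w_r=\mathcal K\hat\xi\tag{7}
$$

provides a reference $w_r$ for the actuator. Because $\mathcal K=\mathcal K\Pi$, the derivative $\dot w_r$ is a bounded linear function of $(\hat\xi,y)$. Consequently, the measurement is not differentiated.

### B. Stabilization of the Actuating ODE

Split $f=f_e+f_d$ into an estimated and a dissipative part in one of two ways.

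- *General case:* $f_e=f$ and $f_d=0$.
- *Independent case* (for independent actuators only): $f_{e,i}(a)=\int_0^a\max(f_i',0)$ and $f_{d,i}(a)=\int_0^a\min(f_i',0)$.

In both cases, $(w-w_r)^\top(f_d(w)-f_d(w_r))\le0$. With a gain $k>0$ and an estimate $\hat h(t)$ of $h(w)=f_e(w)+kw$, apply

$$
u=\dot w_r+kw_r-f_d(w_r)-\hat h.\tag{8}
$$

**Lemma 1:** Let $X_{cl}=(X,\hat\xi)$ and $\Delta=h(w)-\hat h$. For sufficiently large $k$ there is an $M_1\ge1$ such that the solutions of (1), (7), (8) satisfy, for $t\ge t_0$,

$$
\|X_{cl}(t)\|\le M_1\mathrm e^{-(\mu+1)(t-t_0)}\|X_{cl}(t_0)\|+M_1\int_{t_0}^t\mathrm e^{-(\mu+1)(t-t')}\big(|\Delta|+|d|\big)\mathrm dt'.\tag{9}
$$

For the proof see Appendix A. Such a $k$ is fixed from now on.

*Remark 2:* If $w$ were measured exactly, then $\hat h=h(w)$ would give $\Delta=0$ for every $f$. Hence, the growth restrictions below are caused by the anti-collocated measurement alone. ◁

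## IV. Observer Design

### A. Reconstruction of Time Averages

Fix $L>\ell_+$. For a scalar function $\varphi(t)=\int_{\mathbb R}\hat\varphi(\omega)\mathrm e^{-\mathrm i\omega t}\mathrm d\omega$ define

$$
[\varphi]_L=\int_{\mathbb R}|\hat\varphi(\omega)|\,\mathrm e^{L\sqrt{|\omega|/2}}\,\mathrm d\omega.\tag{10}
$$

This norm is invariant under shifts and reflections of $t$. Since the square root is subadditive, $[\varphi\psi]_L\le[\varphi]_L[\psi]_L$.

**Lemma 2:** Let (A2) hold. There is an $M$ such that

$$
\Big\|\int_{t_1}^{t_2}\varphi(t)X(t)\,\mathrm dt\Big\|\le M[\varphi]_L\|Cv\|_{L^1(t_1,t_2)}\tag{11}
$$

for every solution $X=(\xi,w)$ of $\dot\xi=\mathcal A\xi+\mathcal Bw$ on an interval $[t_1,t_2]$ with continuous $w$, and every continuous $\varphi$ that vanishes outside $[t_1,t_2]$.

For the proof see Appendix B.

### B. Incremental Observability

Lemma 2 does not use the actuating ODE. With this ODE, the averages yield the current actuator state.

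**Lemma 3:** Let (A2) hold. There is a $c_0>0$, depending only on the linear part of (1), with the following property. Let $c=c_0$ in the general case, and let $c>\ell_+$ be arbitrary in the independent case. Then there is an $M_0>0$ such that

$$
|\tilde w(t)|\le\mathrm e^{M_0/\tau}\Big(\mathrm e^{-N}\sup_{[t-\tau,t]}\|\tilde X\|+\mathrm e^{cN}\|C\tilde v\|_{L^1(t-\tau,t)}\Big)\tag{12}
$$

for all $\tau\in(0,1]$ and $N\ge1$. Here, $\tilde X=(\tilde v,\tilde x,\tilde w)$ is the difference of any two solutions of (1) on $[t-\tau,t]$ with the same input, whose actuator states remain in a ball about the origin on which $\|Df_e\|\le N^2$.

For the proof see Appendix C. The important feature of (12) is that the exponent contains only the square root of the Lipschitz constant.

### C. Estimation of the Nonlinearity

Assume one of the following growth conditions and use the corresponding splitting of $f$.

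- **(G)** $\displaystyle\limsup_{|w|\to\infty}\|Df(w)\|/\log^2|w|<c_0^{-2}$.
- **(I)** The actuators are independent and $\displaystyle\limsup_{|a|\to\infty}f_i'(a)/\log^2|a|<\ell_+^{-2}$ for all $i$.

Condition (I) is one-sided, so it admits arbitrarily strong damping. In both cases one can choose $\kappa>0$ and $c$ as in Lemma 3 such that $c\sqrt\kappa<1$ and, for all large $N_0\geq 1$,

$$
\|Df_e(w)\|\le N(R)^2\ \text{ for }|w|\le R,\qquad N(R)=N_0+\sqrt\kappa\log(1+R).\tag{13}
$$

Choose $\nu>0$ with $2\nu\le\sqrt\kappa$ and $\vartheta=c\sqrt\kappa+2\nu<1$. Put $\varepsilon=(4\sqrt nM_1\mathrm e^\mu)^{-1}$ and fix $N_0$ so large that also

$$
4\mathrm e^{M_0-N_0}\big(N(J)^2+k\big)\le\varepsilon(1+J)^\nu\quad\text{for all }J\ge0.\tag{14}
$$

Let $\gamma$ be the inverse of the increasing function $J\mapsto\mathrm e^{-(c+1)N_0}J(1+J)^{-\vartheta}$. It is locally Lipschitz and satisfies $\gamma(a)\le M(a+a^{1/(1-\vartheta)})$.

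At time $t>0$, the observer uses the window $[t-\tau,t]$ with $\tau=\min(t,1)$. A *candidate* is any solution $\bar X=(\bar v,\bar x,\bar w)$ of the state equations on this window with the applied input. Its cost is

$$
J(\bar X)=\sup_{[t-\tau,t]}\|\bar X\|+\gamma\big(\|y-C\bar v\|_{L^1(t-\tau,t)}\big).\tag{15}
$$

The function $\Gamma(J)=(N(J)^2+k)J$ bounds $|h(w)|$ for $|w|\le J$. Introduce the tolerance

$$
\rho_\tau(J)=2\varepsilon J+\Gamma(\min(J,J_\tau)),\qquad J_\tau=\mathrm e^{M_0(1/\tau-1)/\nu}-1.\tag{16}
$$

Its second term vanishes for $\tau=1$. The *observer* is the infimum over all candidates

$$
\hat h_i(t)=\inf_{\bar X}\big\{h_i(\bar w(t))+\rho_\tau(J(\bar X))\big\},\qquad i=1,\ldots,n.\tag{17}
$$

It needs no bound on the initial state or on the noise.

**Lemma 4:** Every candidate $X$, in particular the true solution, satisfies

$$
|\hat h_i(t)-h_i(w(t))|\le\rho_\tau(J(X)).\tag{18}
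$$

For each $R$, the value $\hat h(t)$ is Lipschitz continuous w.r.t. $(u,y)\in L^1(t-\tau,t)$, uniformly in $t$, on the set of data admitting a candidate of cost at most $R$. Furthermore, $\hat h$ is measurable in $t$.

*Proof:* Take two candidates $X,\bar X$, and let $J$ be the larger of their costs. Their difference satisfies $\sup\|\tilde X\|\le2J$ and $\|C\tilde v\|_{L^1}\le2\gamma^{-1}(J)$. Then (12) with $N=N(J)$ and (14) give

$$
\begin{aligned}
|h(w(t))-h(\bar w(t))|&\le4\mathrm e^{M_0/\tau-N_0}(N(J)^2+k)J(1+J)^{-2\nu}\\
&\le\varepsilon J\,\mathrm e^{M_0(1/\tau-1)}(1+J)^{-\nu}.
\end{aligned}
$$

This is at most $\varepsilon J$ if $J\ge J_\tau$. If $J<J_\tau$, use the bound $\Gamma(J(X))+\Gamma(J(\bar X))$ instead. In both cases,

$$
h_i(\bar w(t))+\rho_\tau(J(\bar X))\ge h_i(w(t))-\rho_\tau(J(X))+\varepsilon J(\bar X).\tag{19}
$$

This is the lower bound for $\hat h_i$ in (18). The choice $\bar X=X$ in (17) gives the upper bound.

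If $J(X)\le R$, then (19) shows that only candidates with cost at most $4R+2\Gamma(R)/\varepsilon$ affect the infimum. For nearby data, the solution with the same initial value as such a candidate is again a candidate. The expression in (17) changes by at most a constant times the $L^1$-distance of the data, with a constant depending only on $R$. Interchanging the two data sets proves the Lipschitz estimate for nearby data. For distant data it follows from the boundedness of $\hat h$.

Finally, fix the value of $\bar X$ at the start of the window. The expression in (17) is then continuous in $t$ on the open set of times for which this candidate exists. Hence, $\hat h_i$ is upper semicontinuous and thus measurable. ∎

## V. Observer-Based Compensator

The compensator consists of (7), (8) and (17). It is time-invariant for $t\ge1$.

**Theorem 1 (Robust global stabilization):** Let (A1), (A2) and either (G) or (I) hold, and let $\mu>0$. Then, for every initial state and every bounded noise, the closed-loop system has a unique solution on $[0,\infty)$. There are $M_{cl},q\ge1$ such that, with $D=\sup_t|d(t)|$,

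$$
\|X_{cl}(t)\|\le M_{cl}\mathrm e^{-\mu t}\big(\|X_{cl}(0)\|+\|X_{cl}(0)\|^q\big)+M_{cl}(D+D^q),\quad t\ge0.\tag{20}
$$

In particular, the compensator tolerates every noise level.

For the proof see Appendix D.

## VI. Limits of Output Feedback

### A. Attenuation by the PDE Subsystem

The negative results do not need (A1) or (A2). They rest on the following bound.

**Lemma 5:** For every $l\in(0,\ell_-)$ there is an $M$ such that the solution of $\dot\xi=\mathcal A\xi+\mathcal Bw$, $\xi(0)=0$, with continuous $w$ satisfies

$$
|Cv(t)|\le M\sup_{0<r\le t}\mathrm e^{-l^2/(4r)}|w(t-r)|,\qquad 0<t\le1.\tag{21}
$$

For the proof see Appendix E.

### B. Escape That Is Not Seen

Call a controller *locally bounded* if there are $\delta,\tau,U>0$ such that $|y|\le\delta$ on $[0,t]$, $t\le\tau$, implies $\int_0^t|u|\le U$. Every finite-dimensional compensator with continuous right-hand side, continuous output map and fixed initial state has this property.

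**Theorem 2 (Unobserved escape):** Assume

$$
\liminf_{|w|\to\infty}\frac{w^\top f(w)}{|w|^2\log^2|w|}>\frac4{\ell_-^2}.\tag{22}
$$

Then no controller tolerates a positive noise level. Moreover, for every locally bounded controller there is an initial state for which no closed-loop solution exists on $[0,\infty)$, even if $d=0$.

For the proof see Appendix F.

### C. Escape That Is Seen Too Late

The obstruction in Theorem 2 is that of [7], and it misses the critical constant by a factor of four. The exact obstruction is that the uncertainty about $w$ can grow faster than the measurement reduces it.

**Theorem 3 (Escape forced by noise):** Let the actuators be independent and assume, for some $i$,

$$
\liminf_{|a|\to\infty}\frac{f_i'(a)}{\log^2|a|}>\frac1{\ell_-^2}.\tag{23}
$$

Then no controller tolerates a positive noise level.

For the proof see Appendix G. Combining the preceding theorems gives the main result.

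**Theorem 4 (Growth threshold):** Let (A1) and (A2) hold.

1. Let $f(w)=\kappa w\log^p(\mathrm e+|w|)$ with $\kappa>0$ and $p\ge0$. If $p<2$, then (20) can be achieved for every $\mu>0$. If $p>2$, then no controller tolerates a positive noise level.
2. Let $\Lambda=\lambda I$ and $\ell=\int_0^1\lambda^{-1/2}\mathrm dz$. Let the actuators be independent, assume that the limits $\kappa_i=\lim_{|a|\to\infty}f_i'(a)/\log^2|a|$ exist in $[-\infty,\infty]$, and put $\kappa=\max_i\kappa_i$. If $\kappa\ell^2<1$, then (20) can be achieved for every $\mu>0$. If $\kappa\ell^2>1$, then no controller tolerates a positive noise level.

*Proof:* In the first statement, the limit in (G) is zero for $p<2$, and the limit in (22) is infinite for $p>2$. In the second, $\ell_-=\ell_+=\ell$, so that Theorems 1 and 3 apply. ∎

## VII. Example

Consider the scalar plant

$$
\begin{aligned}
&\partial_tx=\lambda\partial_z^2x+A(z)x,\qquad\partial_zx(0,t)=0,\qquad\partial_zx(1,t)=w,\\
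&\dot v=-v+x(0,t),\qquad\dot w=f(w)+u,\qquad y=v+d
\end{aligned}
$$

with constant $\lambda$. Assumptions (A1) and (A2) hold, and $\ell^{-2}=\lambda$.

**Critical growth.** For $f(w)=\kappa w\log^2(\mathrm e+|w|)$, the uncontrolled actuator escapes in finite time for every $\kappa>0$. Nevertheless, robust global stabilization is possible for $\kappa<\lambda$, however unstable the PDE is. It is impossible for $\kappa>\lambda$, however stable the PDE is.

**Polynomial growth.** The actuator $f(w)=w-w^3$ satisfies (I). For $f(w)=w^3$, Theorem 2 rules out every locally bounded controller even without noise.

**Coupled PDEs.** The example in [1] has $\Lambda(z)=\operatorname{diag}(2+2\sin\pi z,\ 1.1+\sin\pi z)$. This gives $\ell_-=\frac2\pi\log(1+\sqrt2)\approx0.561$ and, by quadrature, $\ell_+\approx0.769$. Equip both PDEs with the above sensor and the actuator of critical growth. Then robust global stabilization is possible for $\kappa<\ell_+^{-2}\approx1.69$ and impossible for $\kappa>\ell_-^{-2}\approx3.18$.

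## VIII. Concluding Remarks

The results identify the critical growth for all plants considered, and the critical constant for independent actuators and equal diffusion coefficients. The borderline case $\kappa\ell^2=1$ remains open. So do the exact constant for coupled PDEs with distinct diffusion coefficients or for $B_1\ne0$, and the case of a nonlinear sensor.

The compensator shows what feedback can achieve, but it is not meant for direct implementation. It uses the exact model, and (17) is an infinite-dimensional nonconvex optimization problem. Finite-dimensional approximations that retain the threshold are a natural next step.

## Appendix

### A. Proof of Lemma 1

Let $e=w-w_r$ and $Z=(\xi,\hat\xi)$. Then

$$
\dot Z=\mathcal A_cZ+(\mathcal Be,\mathcal Ld),\qquad\dot e=-ke+f_d(w)-f_d(w_r)+B_1x(1,t)+\Delta.
$$

The form of $-\mathcal A_c$ on $\mathcal V^2$ is coercive up to a shift. In the coordinates $(\xi,\xi-\hat\xi)$, the operator $\mathcal A_c$ is triangular with the diagonal blocks $\mathcal A+\mathcal B\mathcal K$ and $\mathcal A-\mathcal L\mathcal C$. Hence, its semigroup $S_c$ has a growth bound below $-\mu_1$, where $\mu_1=\mu+1$.

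By (5), the Gramian $G=\int_0^\infty\mathrm e^{2\mu_1t}S_c^*(t)S_c(t)\,\mathrm dt$ is bounded from $\mathcal H^2$ to $\mathcal V^2$. The Lyapunov identity

$$
2\langle\mathcal A_cZ,GZ\rangle=-\|Z\|^2-2\mu_1\langle Z,GZ\rangle
$$

therefore extends by density to $Z\in\mathcal V^2$. Put $W_0=\|Z\|^2+m\langle Z,GZ\rangle$. For large $m$, coercivity and Young's inequality give an $\eta>0$ with

$$
\dot W_0\le-2\mu_1W_0-\eta\|Z\|_{\mathcal V^2}^2+M|e|^2+M\|Z\||d|.
$$

The dissipativity of $f_d$ and the trace inequality give

$$
\tfrac{\mathrm d}{\mathrm dt}|e|^2\le(M-2k)|e|^2+\eta\|Z\|_{\mathcal V^2}^2+2|e||\Delta|.
$$

The constants do not depend on $k$. For large $k$, the sum $W=W_0+|e|^2$ thus satisfies $\dot W\le-2\mu_1W+M\sqrt W(|\Delta|+|d|)$. Since $\sqrt W$ is equivalent to $\|X_{cl}\|$, (9) follows. ∎

### B. Proof of Lemma 2

Assume $[\varphi]_L<\infty$. For $s\in\mathbb C$, the transform $\check X(s)=\int_{t_1}^{t_2}\mathrm e^{-st}X(t)\,\mathrm dt$ satisfies

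$$
(s-\mathcal A)\check\xi-\mathcal B\check w=(v^\flat,x^\flat):=\mathrm e^{-st_1}\xi(t_1)-\mathrm e^{-st_2}\xi(t_2).
$$

By its Smith form, the matrix in (A2) has a polynomial left inverse. Hence, $\check v$, $\check x(0)$ and $\check x'(0)$ are linear functions of $(C\check v,v^\flat)$ with polynomial coefficients in $s$. The IVP $\Lambda\check x''+(A-s)\check x=-x^\flat$ then determines $\check x$, and $\check w=\check x'(1)-Q_1\check x(1)$. This yields entire operator-valued functions $P_1,P_2$ with

$$
\check X(s)=P_1(s)C\check v(s)+P_2(s)\big(\mathrm e^{-st_1}\xi(t_1)-\mathrm e^{-st_2}\xi(t_2)\big).\tag{24}
$$

To bound them for $|s|\ge1$, introduce $\chi_i^\pm=\check x_i'\pm\sqrt s\,\lambda_i^{-1/2}\check x_i$. The IVP becomes

$$
(\chi_i^\pm)'=\pm\sqrt s\,\lambda_i^{-1/2}\chi_i^\pm+O(|\chi|+|x^\flat|),
$$

uniformly in $s$. Thus $|\chi|'\le(\operatorname{Re}\sqrt s\,\max_i\lambda_i^{-1/2}+M)|\chi|+M|x^\flat|$. Gronwall's inequality gives, for some $m$,

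$$
\|P_j(s)\|\le M(1+|s|)^m\mathrm e^{\ell_+\operatorname{Re}\sqrt s},\qquad s\in\mathbb C.\tag{25}
$$

Since $\operatorname{Re}\sqrt{\mathrm i\omega}=\sqrt{|\omega|/2}$ and $L>\ell_+$, the functions

$$
p_j(t)=\int_{\mathbb R}\hat\varphi(\omega)P_j(\mathrm i\omega)\mathrm e^{-\mathrm i\omega t}\mathrm d\omega
$$

are continuous and bounded by $M[\varphi]_L$. Multiply (24) at $s=\mathrm i\omega$ by $\hat\varphi(\omega)$ and integrate to obtain

$$
\int_{t_1}^{t_2}\varphi X\,\mathrm dt=\int_{t_1}^{t_2}p_1Cv\,\mathrm dt+p_2(t_1)\xi(t_1)-p_2(t_2)\xi(t_2).
$$

It remains to remove the boundary terms. After a shift, $[t_1,t_2]=[-a,a]$. By the Paley–Wiener theorem, an entire function of exponential type at most $a$ that is integrable on $\mathbb R$ has its Fourier transform supported in $[-a,a]$ (see [19, Ch. 6]). In view of (25), this applies to every matrix element of $\hat\varphi(\omega)P_2(\mathrm i\omega)$. Continuity then gives $p_2(t_1)=p_2(t_2)=0$, which proves (11). ∎

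### C. Proof of Lemma 3

Choose $\ell_+<L<c_1$, with $c_1<c$ in the independent case. It suffices to treat $N\ge N_1/\tau$ for a large constant $N_1$. For smaller $N$, apply the result with $N_1/\tau$ in place of $N$ and increase $M_0$.

Let $g(r)=r^{-3/2}\mathrm e^{-c_1^2/(4r)}$ for $r>0$ and $g(r)=0$ otherwise. Its Laplace transform is $(2\sqrt\pi/c_1)\mathrm e^{-c_1\sqrt s}$, so that $[g]_L<\infty$. The weight

$$
\beta(t')=g(t'-t+\tau)\,g(t-t')
$$

is nonnegative, vanishes outside $[t-\tau,t]$ and satisfies $[\beta]_L\le[g]_L^2$.

Put $r_0=c_1/(2N)$ and let $r\in[r_0,r_0+N^{-2}]$. For large $N_1$ one has $r\le\tau/2$. Then $g(\tau-r)\ge\mathrm e^{-c_1^2/(2\tau)}$, $g(r)\ge\mathrm e^{-c_1N/2}$ and $N^2r\le c_1N/2+1$. Therefore,

$$
\beta(t-r)\,\mathrm e^{-N^2r}\ge\mathrm e^{-c_1^2/(2\tau)-c_1N-1}.\tag{26}
$$

*Independent case.* Each component satisfies $\dot{\tilde w}_i=\alpha_i\tilde w_i$ with a continuous coefficient $\alpha_i\le N^2$. Hence, $\tilde w_i$ does not change sign, and $|\tilde w_i(t-r)|\ge\mathrm e^{-N^2r}|\tilde w_i(t)|$. With (26) and Lemma 2,

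$$
N^{-2}\mathrm e^{-c_1^2/(2\tau)-c_1N-1}|\tilde w_i(t)|\le\Big|\int\beta\tilde w_i\Big|\le M\|C\tilde v\|_{L^1}.
$$

Since $N^2\mathrm e^{c_1N}\le M\mathrm e^{cN}$, this proves (12).

*General case.* The difference $\tilde X$ solves the linear part of (1) with a forcing term of norm at most $N^2\|\tilde X\|$. All constants below depend only on this linear part. The energy inequality gives $\|\tilde X(t)\|\le M\mathrm e^{N^2r_0}\|\tilde X(t-r_0)\|$. Let $Y=\beta\tilde X$, extended by zero, and let $\|Y\|$ be maximal at $t_0\in[t-\tau,t]$. By (26),

$$
\|\tilde X(t)\|\le M\mathrm e^{c_1^2/(2\tau)+c_1N}\|Y(t_0)\|.\tag{27}
$$

Put $\eta=c_1^2/(5(c_1+1))$. Suppose first that $t_0$ is within $\eta/N$ of an end of the window. As $g(r)\le M\mathrm e^{-c_1^2/(5r)}$, one has $\|Y(t_0)\|\le M\mathrm e^{-(c_1+1)N}\sup\|\tilde X\|$. Then (27) gives (12).

Otherwise, for $N_1\ge4/\eta$, the interval $I=[t_0-2N^{-2},t_0+2N^{-2}]$ has a distance of at least $\eta/(2N)$ from both ends. On $I$ one has $|\dot\beta|\le MN^2\beta$, and consequently $\beta(t_0)\sup_I\|\tilde X\|\le M\|Y(t_0)\|$.

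Let $|\sigma|\le N^{-2}$. Apply variation of constants from the time $\min(t_0,t_0+\sigma)-N^{-2}$ and use (5). This yields

$$
\|\tilde X(t_0+\sigma)-\tilde X(t_0)\|\le M\Big(N|\sigma|^{1/2}+N^2\int_0^{N^{-2}}\Big(\frac{|\sigma|}r\Big)^{1/2}\mathrm dr+N^2|\sigma|\Big)\sup_I\|\tilde X\|.
$$

Together with the bound on $\dot\beta$, it follows that

$$
\|Y(t_0+\sigma)-Y(t_0)\|\le MN|\sigma|^{1/2}\|Y(t_0)\|.\tag{28}
$$

By the maximality of $\|Y(t_0)\|$, (28) also holds for $|\sigma|>N^{-2}$.

Fix a real Schwartz function $\psi$ with $\int\psi=1$ and $\hat\psi$ supported in $[-1,1]$. Let $\psi_\Omega(t')=\Omega\psi(\Omega(t'-t_0))$ with $\Omega=KN^2$. By (28),

$$
\Big\|\int\psi_\Omega Y-Y(t_0)\Big\|\le MK^{-1/2}\|Y(t_0)\|\le\tfrac12\|Y(t_0)\|
$$

for a sufficiently large constant $K$. Lemma 2 with $\varphi=\psi_\Omega\beta$ now gives

$$
\|Y(t_0)\|\le M[\psi_\Omega]_L[\beta]_L\|C\tilde v\|_{L^1}\le MN^2\mathrm e^{L\sqrt KN}\|C\tilde v\|_{L^1}.
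$$

Inserting this in (27) proves (12) with $c_0=c_1+L\sqrt K+1$. ∎

### D. Proof of Theorem 1

*Well-posedness.* Suppose that the solution is known up to $t_0\ge0$, and continue $u$ by a function bounded by $U$. On a short interval, whose length depends on $U$, the state stays within unit distance of $X_{cl}(t_0)$. By (18), the right-hand side of (8) is then bounded by a constant that does not depend on $U$. Take this constant as $U$.

By Lemma 4, the right-hand sides of (8) for two continuations $u,u'$ differ at time $t$ by at most $M\int_{t_0}^t|u-u'|$. The contraction principle gives a unique local continuation. Along any solution, $u$ is bounded as long as $X_{cl}$ is. Hence, it suffices to prove (20) on the interval of existence.

*Times $t\le1$.* Put $R_0=M_1(\|X_{cl}(0)\|+D)+\gamma(D)$ and $R(t)=\sup_{[0,t]}\|X_{cl}\|+\gamma(D)$. The true solution has a cost of at most $R(t)$. Thus, (9) and (18) imply

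$$
R(t)\le\bar R(t):=R_0+\sqrt nM_1\int_0^t\rho_{t'}(R(t'))\,\mathrm dt'.
$$

Uniformly in $\tau$, one has $\rho_\tau(J)\le MJ\log^2(\mathrm e+J)$. Let $b=\log(\mathrm e+R_0)$. As long as $\bar R\le\mathrm e^bR_0$, it follows that $\log(\mathrm e+\bar R)\le2b$ and $\dot{\bar R}\le M_2b^2\bar R$ with a constant $M_2\ge1$. Consequently, $\bar R\le\mathrm e^bR_0$ up to $t_1=1/(M_2b)$.

For $t\in[t_1,1]$, (16) gives $J_t\le\mathrm e^{Mb}$. If $R_0\le1$, then $b\le2$ and $\rho_t(J)\le MJ$. If $R_0>1$, use $\rho_t(J)\le2\varepsilon J+M\mathrm e^{Mb}$. In both cases, Gronwall's inequality shows that the solution reaches $t=1$ and that

$$
R(1)\le M(R_0+R_0^{q_1})\tag{29}
$$

for some $q_1\ge1$.

*Times $t\ge1$.* Now (18) gives

$$
|\Delta(t)|\le2\sqrt n\,\varepsilon\Big(\sup_{[t-1,t]}\|X_{cl}\|+\gamma(D)\Big).
$$

Let $m(t)=\mathrm e^{-\mu t}R(1)+D+\gamma(D)$. If $m=0$, the solution is zero. Otherwise, let $\Sigma$ be the maximum of $\|X_{cl}\|/m$ on an interval $[0,t_2]$ of existence. On $[0,1]$, this ratio is at most $\mathrm e^\mu$. Since $m(t')\le\mathrm e^{\mu(t-t')}m(t)$ for $t'\le t$, (9) with $t_0=1$ yields

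$$
\Sigma\le M+2\sqrt n\,\varepsilon M_1\mathrm e^\mu\Sigma=M+\tfrac12\Sigma.
$$

Hence, $\|X_{cl}(t)\|\le2Mm(t)$. With (29) and the polynomial bound on $\gamma$, this is (20). ∎

### E. Proof of Lemma 5

Let $\zeta(z)=\int_z^1\min_i\lambda_i^{-1/2}$ and $\sigma\ge0$. Put $x_\sigma=\mathrm e^{\sigma\zeta}x$ and $\xi_\sigma=(\mathrm e^{\sigma\ell_-}v,x_\sigma)$. Test (3) with $(\mathrm e^{2\sigma\ell_-}v,\mathrm e^{2\sigma\zeta}x)$. The principal term satisfies

$$
(\mathrm e^{2\sigma\zeta}x)'^\top x'=|x_\sigma'|^2-\sigma^2\zeta'^2|x_\sigma|^2\ge|x_\sigma'|^2-\sigma^2x_\sigma^\top\Lambda^{-1}x_\sigma.
$$

All other terms keep their form in the variables $\xi_\sigma$, because $\zeta(0)=\ell_-$ and $\zeta(1)=0$. As in (4), one obtains

$$
\tfrac{\mathrm d}{\mathrm dt}\|\xi_\sigma\|^2\le(2\sigma^2+M)\|\xi_\sigma\|^2+M|w|^2
$$

with $M$ independent of $\sigma$.

Write $w=\sum_{j\ge1}w^{(j)}$, where $w^{(j)}$ is the part of $w$ at the times $t-r$ with $1/(j+1)<r\le1/j$. The choice $\sigma=\ell_-j/2$ shows that $w^{(j)}$ contributes at most $M\mathrm e^{-\ell_-^2j/4}\sup|w^{(j)}|$ to $|v(t)|$. Furthermore, $\sup|w^{(j)}|$ is at most $\mathrm e^{l^2(j+1)/4}$ times the supremum in (21). Summation over $j$ completes the proof, since $l<\ell_-$. ∎

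### F. Proof of Theorem 2

*Claim.* For all $\delta,\tau,U>0$ there is an initial state such that every input with $\int_0^\tau|u|\le U$ leads to escape at a time $t^*<\tau$, with $|Cv|\le\delta/2$ on $[0,t^*)$.

It suffices to show this for small $\tau$. Choose $l<\ell_-$ and $\kappa<\kappa_1$, both below the limit in (22), such that $\kappa l^2>4$. Let $\xi(0)=0$ and $|w(0)|=R$ with large $R$. Define

$$
\Phi=(|w|^2-\|\xi\|^2)^{1/2},\qquad\Psi=\Phi+2\int_0^t|u|.
$$

Consider the initial interval on which $\Phi\ge R/2$ and $|w|\le2\Phi$. There, $\|\xi\|\le|w|$. The term $\|\partial_zx\|^2_{L^2}$ in (4) absorbs the trace in $w^\top B_1x(1,t)$, so that

$$
\Phi\dot\Phi\ge w^\top f(w)-M|w|^2-|w||u|.
$$

For large $R$, this implies

$$
\dot\Psi\ge\kappa_1\Phi\log^2\Phi\ge\kappa\Psi\log^2\Psi.\tag{30}
$$

Hence, $\Phi\ge R-2U>R/2$ and $\sup_{[0,t]}\Phi\le\Psi(t)\le2\Phi(t)$. By (4), $\|\xi(t)\|^2\le M\tau\Phi(t)^2\le\Phi(t)^2$ for small $\tau$, which gives $|w|\le\sqrt2\,\Phi$. Both defining inequalities are therefore strict, and they persist as long as the solution exists in $[0,\tau]$.

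By (30), the solution escapes at some $t^*\le1/(\kappa\log R)<\tau$, and $\log\Psi(t')\le1/(\kappa(t^*-t'))$. In particular, $|w(t-r)|\le2\mathrm e^{1/(\kappa r)}$ for $t<t^*$. Lemma 5 yields

$$
|Cv(t)|\le M\exp\big(-(l^2/4-1/\kappa)/t^*\big).
$$

This tends to zero as $R\to\infty$, which proves the claim.

Suppose that a controller tolerates $\delta>0$. Let $(u^\circ,y^\circ)$ belong to a global closed-loop solution with $X(0)=0$ and $d=0$. Choose $\tau$ such that $|y^\circ|\le\delta/2$ on $[0,\tau]$, and apply $u^\circ$ to the initial state of the claim. With the noise $d=y^\circ-Cv$, which is bounded by $\delta$, this is a closed-loop solution on $[0,t^*)$. It cannot be extended, a contradiction.

Finally, let the controller be locally bounded with constants $\delta,\tau,U$, and let $d=0$. Suppose that a closed-loop solution from the initial state of the claim exists on $[0,\tau]$. Let $t_1$ be the first time with $|y|=\delta$, or $t_1=\tau$ if there is none. The claim applies to the input cut off at $t_1$. It gives $t_1<t^*<\tau$ and $|y(t_1)|\le\delta/2$, which contradicts the definition of $t_1$. ∎

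### G. Proof of Theorem 3

Suppose that a controller tolerates $\delta>0$, and let (23) hold for $i=1$. Choose $l<\ell_-$ and $\kappa$ below the limit in (23) such that $\kappa l^2>1$. Then $f_1'\ge-M$ on $\mathbb R$, and there is an $E_0$ with

$$
f_1(a+E)-f_1(a)\ge(\kappa\log^2E+1)E\qquad\text{for all }a\in\mathbb R,\ E\ge E_0.\tag{31}
$$

Indeed, for a small $\epsilon>0$, some $\kappa'>\kappa$ and all large $E$, one has $f_1'\ge\kappa'\log^2E$ outside $[-E^{1-\epsilon},E^{1-\epsilon}]$. This interval has length $o(E)$, so (31) follows by integration.

Choose $\eta\in(0,\kappa)$ such that $\nu_1=l\sqrt\kappa-\eta l^2/4-1>0$. For a large $b_0\ge\max(\log E_0,1/\eta)$ put

$$
T=\frac1{\eta b_0},\qquad b(t)=\frac1{\eta(T-t)},\qquad\Theta(t',t)=\kappa\int_{t'}^tb^2=\frac\kappa\eta\big(b(t)-b(t')\big).
$$

Note that $T\le1$, $b(0)=b_0$ and $\dot b=\eta b^2$.

For a given input, let $X^a$ be the solution with $w_1(0)=a$ and all other initial values zero. Since the actuators are independent, $w_1^a$ solves a scalar ODE and is strictly increasing in $a$. The other components of $w^a$ do not depend on $a$. For an interval $I=[a_-,a_+]$ define

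$$
E_I(t)=w_1^{a_+}(t)-w_1^{a_-}(t),\qquad V_I(t)=\int_0^t\mathrm e^{\Theta(t',t)}E_I(t')\,\mathrm dt'.
$$

Both quantities are additive when $I$ is split into two intervals.

*Step 1: A condition for indistinguishability.* It is shown that, for large $b_0$ and any $t<T$,

$$
V_I(t)\le E_I(t)\le2\mathrm e^{b(t)}\quad\Longrightarrow\quad|Cv^a(t)-Cv^{a'}(t)|\le\delta\ \text{ for all }a,a'\in I.\tag{32}
$$

Write $b=b(t)$. Since $f_1'\ge-M$, one has $E_I(t'')\ge\mathrm e^{-M}E_I(t')$ for $t''\ge t'$. If $t'\le t-b^{-2}$, restrict the integral defining $V_I(t)$ to $[t',t'+b^{-2}]$, where $\Theta(\cdot,t)$ varies by at most $\kappa$. If $t'>t-b^{-2}$, use $\Theta(t',t)\le\kappa$. In both cases,

$$
E_I(t')\le Mb^2\mathrm e^{b-\Theta(t',t)}.
$$

For $r\in(0,t]$ let $\tilde r=r/(1+\eta br)$. Then $\Theta(t-r,t)=\kappa b^2\tilde r$ and $1/r=1/\tilde r-\eta b$. Hence,

$$
\frac{l^2}{4r}+\Theta(t-r,t)=\frac{l^2}{4\tilde r}+\kappa b^2\tilde r-\frac{\eta l^2b}4\ge(1+\nu_1)b.
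$$

Lemma 5, applied to $X^a-X^{a'}$, bounds the output difference by $Mb^2\mathrm e^{-\nu_1b}$, with $M$ independent of $b_0$ and of the input. This is at most $\delta$ for all $b\ge b_0$ if $b_0$ is large.

*Step 2: Construction of the measurement.* Times $t_j<T$, nested intervals $I_j$ and signals $(u,y)$ on $[0,t_j)$ are constructed such that

- (i) $V_{I_j}(t_j)\le E_{I_j}(t_j)=\mathrm e^{b(t_j)}$;
- (ii) for every $a\in I_j$, the pair $(X^a,u)$ is a closed-loop solution on $[0,t_j)$ with the measurement $y$ and a noise bounded by $\delta$.

Start with $t_0=0$ and $I_0=[0,\mathrm e^{b_0}]$. Given stage $j$, pick $a_j\in I_j$ and continue its noise by zero. By assumption, its closed-loop solution extends to $[0,\infty)$. Use this extension to continue $(u,y)$. All $X^a$, $a\in I_j$, exist as long as $E=E_{I_j}$ is bounded, because $|w_1^a-w_1^{a_j}|\le E$.

While $E\ge\mathrm e^b$, (31) gives $\dot E/E\ge\kappa b^2+1$. Since $\kappa>\eta$ and $\int^Tb^2=\infty$, the ratio $E\mathrm e^{-b}$ increases and reaches $2$ at a time $t_{j+1}<T$. For $V=V_{I_j}$ one has $\dot V=\kappa b^2V+E$, and therefore

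$$
\tfrac{\mathrm d}{\mathrm dt}(V/E)\le1-V/E.
$$

Thus $V\le E$ on $[t_j,t_{j+1}]$. On $[t_j,t_{j+1})$ the measurement is $y=Cv^{a_j}$. By (32), each $a\in I_j$ produces this same measurement with a noise bounded by $\delta$. The controller (6) depends only on $(y,u)$, so (ii) holds up to $t_{j+1}$.

Now split $I_j$ into two intervals with equal values of $E$ at $t_{j+1}$. Let $I_{j+1}$ be one with the smaller value of $V$. By additivity, (i) holds at stage $j+1$.

*Step 3: Contradiction.* Let $t_\infty=\lim t_j\le T$ and $a\in I_\infty=\bigcap_jI_j$. By (ii), $(X^a,u)$ is a closed-loop solution on $[0,t_\infty)$ with a noise bounded by $\delta$. By assumption, it extends beyond $t_\infty$. In particular, $u\in L^1(0,t_\infty)$ and $w^a$ is bounded on $[0,t_\infty]$.

Suppose that $t_\infty<T$. On $[t_j,t_{j+1}]$, all $w_1^{a'}$ with $a'\in I_j$ then lie in one bounded set that does not depend on $j$. Hence, $\dot E_{I_j}\le ME_{I_j}$ there. As $E_{I_j}$ at least doubles on this interval, $t_{j+1}-t_j\ge(\log2)/M$ for all $j$, which is impossible.

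Consequently, $t_\infty=T$. If $I_\infty$ had positive length, then $V_{I_\infty}(t_1)>0$ and

$$
V_{I_\infty}(t_1)\,\mathrm e^{(\kappa/\eta)(b(t_j)-b(t_1))}\le V_{I_\infty}(t_j)\le V_{I_j}(t_j)\le\mathrm e^{b(t_j)}.
$$

This fails for large $j$, since $\kappa>\eta$ and $b(t_j)\to\infty$. Therefore, $I_j$ shrinks to the point $a$. Continuous dependence on the initial value on $[0,T]$ now gives $E_{I_j}(t_j)\to0$, in contradiction to (i). ∎
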